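# On the limits of causal independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal independence (CI) allows a family in a Bayesian network to be replaced by any binary tree of small hidden variables. The freedom to choose the tree makes inference exponential only in the induced width of the *unmoralized* graph. We ask whether CI is the only source of this freedom, and show that it is not.

We first give a deterministic family with $n$ binary parents that has an exact transformation along every tree, with hidden domains of size $3n^2$. Any commutative and associative operator that represents it exactly needs $2^{\Omega(n^{1/12}/\log n)}$ values.

Our main result concerns approximate transformations that use one shared random seed. We give a strictly positive family that has such a transformation along every tree, with relative error $\epsilon$ and hidden domains of size $O(n^9/\epsilon)$. Yet any signed combination of CI models within $1/8$ of it in every entry needs either a domain of size $2^{\Omega(n^{1/9}/\log n)}$ or coefficients of total magnitude $2^{\Omega(n^{1/3})}$. Both families are obtained by the probabilistic method. The lower bounds rest on a structural fact: after branching on quasi-polynomially many contexts, every commutative and associative operator reduces to polylogarithmically many adders.

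## 1 Introduction

The cost of general-purpose inference in a Bayesian network is exponential in the induced width of its moral graph [3], and so at least exponential in the size of its largest family. *Causal independence* [11, 18] removes this obstacle when the contributions of the parents are combined by a commutative and associative operator. The family can then be replaced by a chain of hidden variables [11] or by a binary tree of them [14]. Rish and Dechter [16] analyzed these transformations and observed that they can bring the effective width down to that of the unmoralized graph. They also extended *Quickscore* [10], which handles noisy-OR evidence by a signed sum of products.

In network transformations, commutativity and associativity serve one purpose: the parents can be combined in whatever order the rest of the network requires. This suggests a converse question. If a family decomposes along every tree, must it be causally independent, perhaps over a somewhat larger hidden domain? Failing that, can it be assembled from causally independent parts by mixtures, context-specific independence [2], or Quickscore-like cancellation? A positive answer would mean that the known forms of local structure are complete for this purpose.

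We show that the first question has a negative answer even for exact, deterministic transformations (Theorem 2). We show that the second has a negative answer for seeded transformations of arbitrarily small relative error, provided that the cost of a signed sum includes the magnitude of its coefficients (Theorem 3). Such transformations are enough for a fully polynomial approximation scheme on networks of bounded unmoralized width.

The difficulty is that the lower bounds cannot come from the rank of a single partition of the parents, since our families decompose across every partition. The proofs have to use commutativity itself. To this end we show that an arbitrary operator behaves as an adder in each of a limited number of contexts (Theorem 1).

Section 2 gives the definitions, and Section 3 proves the structure theorem. Sections 4 and 5 treat exact and approximate transformations. Section 6 relates the results to earlier work, and Section 7 concludes. One probabilistic lemma is proved in the Appendix.

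## 2 Definitions and preliminaries

A *family* consists of a child $e$ and its parents $c=(c_1,\dots,c_n)$, with a conditional probability table (CPT) $P(e|c)$. Except in Proposition 1, the child and the parents are binary and $n\ge2$. Logarithms are to base 2.

**Definition 1:** Let $T$ be a rooted binary tree whose leaves are the parents. A *transformation along $T$* has a hidden variable $y_t$ at each node $t$. Its CPTs are $P(y_t|c_i)$ at the leaf of $c_i$, $P(y_t|y_{t'},y_{t''})$ at a node with children $t',t''$, and $P(e|y_{\rm root})$. A *seeded* transformation has one more hidden variable $\rho$, which has no parents and is a parent of the leaf variables.

The *size* of a transformation is its largest hidden domain size. It has *error* $\epsilon$ if summing out the hidden variables gives every entry of $P(e|c)$ within a factor $1\pm\epsilon$. It is *exact* if $\epsilon=0$.

The next proposition is the standard reason for wanting a transformation along every tree.

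**Proposition 1: [inference complexity]**
*Consider a network with $N$ variables of domain size at most $d$, and an ordering along which its unmoralized graph has induced width $w\ge1$. Let $0<\epsilon\le1$. Suppose that for each family and each tree we can obtain a seeded transformation of size at most $K$ and error $\epsilon/(2N)$. Then the probability of any evidence can be computed within a factor $1\pm\epsilon$ in time $N^{O(1)}(dK)^{O(w)}$, plus the time to obtain one transformation per family.*

**Proof:** The ordering gives a rooted binary tree decomposition of polynomial size with bags of at most $w+1$ variables. We can arrange that each arc of the network has its own leaf, whose bag contains both endpoints. The leaves of the arcs entering $v$ span a subtree $T_v$, all of whose bags contain $v$. Transform the family of $v$ along $T_v$, copying the hidden variable at nodes with one child.

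To each bag $t$ of $T_v$ add the seed of $v$ and the hidden variables of $v$ at $t$ and at its children. The result is a tree decomposition of the transformed moral graph, with at most $5(w+1)$ variables per bag. Bucket elimination [3] therefore runs in the stated time. All factors are nonnegative, so the errors multiply to at most $(1\pm\epsilon/2N)^N$. □

We define causal independence generously. The operator may act on a domain larger than that of $e$, and may be followed by an arbitrary output table.

**Definition 2:** A *CI function* of domain size $Q$ has the form
$$g(c)=\sum_{u_1,\dots,u_n\in M}\gamma(u_1*\dots*u_n)\prod_{i=1}^nP(u_i|c_i),$$
where $*$ is a commutative and associative operator on a set $M$ of $Q$ elements and $\gamma:M\to[-1,1]$. It is *deterministic* if each $u_i$ is a function of $c_i$. A *CI model* of a family is such a representation of $P(e=1|c)$ with $\gamma\ge0$.

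A *CI expansion* of domain size $Q$ and *weight* $\Lambda$ is a sum $\sum_j\lambda_jg_j$, where the $g_j$ are CI functions of domain size at most $Q$ and $\sum_j|\lambda_j|\le\Lambda$. The terms may use different operators, and their number is not limited.

**Example 1:** CI expansions cover the usual ways of combining local structure.

1. Any mixture of CI models has weight 1.
2. A decision tree on the parents with $S$ leaves, each holding a CI model of domain size $Q$, has domain size $2Q$ and weight $S$.
3. A product $\prod_i\chi_i(c_i)$ with factors in $[-1,1]$ is a CI function for multiplication on $\{-1,1\}$. Hence Quickscore's formula, and rank-one decompositions [17] with factors scaled to $[-1,1]$, are CI expansions of domain size 2.
4. Let $h_1,\dots,h_t=e$ be variables with $S$ joint values, where each $P(h_j|h_1,\dots,h_{j-1},c)$, as a function of $c$, is a CI function of domain size $Q$. A product of CI functions is a CI function on the product of their domains. Summing out the hidden variables thus gives domain size $Q^t$ and weight $S$.

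A *product function* is $\prod_i\chi_i(c_i)$ with complex factors of modulus at most 1. We write $\|f\|$ for the infimum of $\sum_j|\lambda_j|$ over all ways of writing $f$ as a complex linear combination of product functions. This is a norm.

## 3 Causal independence

Adjoin an identity to the domain of $*$, obtaining a commutative monoid $M$ with $|M|\le2^k$. Throughout, put
$$r=(2k+1)(\lceil\log n\rceil+2),\qquad L=r(r+1).$$

A deterministic CI function has $2n$ *letters*, one for each parent and value, and each letter names an element of $M$. For a multiset $\alpha$ of letters, $[\alpha]$ denotes the product of these elements. If $\psi$ maps letters to vectors, $\psi(\alpha)$ denotes the sum over $\alpha$.

**Definition 3:** Let $A$ be a set of letters. An element $s\in M$ is *$A$-additive* if there is a map $\psi:A\to\{-1,0,1\}^r$ such that $s[\alpha]$ depends only on $\psi(\alpha)$, for all multisets $\alpha$ over $A$.

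Every multiple of an $A$-additive element is $A$-additive. An $A$-additive element is also $A'$-additive for every $A'\subseteq A$.

**Lemma 1: [hubs]**
*Every set $A$ of letters has a subset $H$ of size at most $r$, called a hub, such that for each $a\in A$ there are $S_a,S'_a\subseteq H$ with $[a][S_a]=[S'_a]$. In particular, $[a]$ divides $[H]$.*

**Proof:** Say that a set *serves* $a$ if it contains such $S_a$ and $S'_a$. Every set serves its own members.

In any set $Z$, at most $k$ letters $a$ fail to be served by $Z\setminus\{a\}$. Indeed, among any $k+1$ letters two distinct subsets have the same product, and a letter lying in exactly one of them is served by the others.

Let $A'$ be the set of letters not yet served. If $|A'|\le2k+1$, add all of $A'$ to $H$. Otherwise choose a random $(2k+2)$-subset $Z$ of $A'$ and a random $a\in Z$. With probability at least $1/2$, the set $Z\setminus\{a\}$ serves $a$. Hence some $(2k+1)$-subset of $A'$ serves at least half of $A'$, and we add it to $H$. Since $|A|\le2n$, we need at most $\lceil\log n\rceil+2$ rounds. □

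We use the Steinitz lemma in the following form [9]: vectors in $[-1,1]^r$ that sum to zero can be ordered so that every partial sum lies in $[-r,r]^r$.

**Lemma 2: [additive elements]**
*For every set $A$ of letters:*

*(a) there is a multiset $\Delta$ of at most $L$ letters of $A$ such that $[\Delta]$ is $A$-additive;*

*(b) there is a set $K\subseteq A$ of at most $Lr$ letters such that $[K]$ is $(A\setminus K)$-additive.*

**Proof:** (a) Take a hub $H$, and let $\Delta$ contain $r+1$ copies of each of its letters. Put $\psi(a)=\mathbf 1_{S'_a}-\mathbf 1_{S_a}$, padded with zeros to length $r$.

Suppose that $\psi(\alpha)=\psi(\beta)$. Order the vectors $\psi(a)$ for $a\in\alpha$ and $-\psi(a)$ for $a\in\beta$ by the Steinitz lemma. Start with $\alpha$ and a separate reservoir holding $\Delta$, and process the letters in this order.

- For $a\in\alpha$, delete $a$ and replace $S_a$ by $S'_a$ in the reservoir.
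- For $a\in\beta$, create $a$ and replace $S'_a$ by $S_a$ in the reservoir.

The reservoir's multiplicities always differ from $r+1$ by a partial sum. It therefore always contains every letter of $H$, so each step is possible. No step changes the total product, and at the end the reservoir is again $\Delta$. Thus $[\Delta][\alpha]=[\Delta][\beta]$.

(b) Remove a hub $H_1$ from $A$, then a hub $H_2$ from what remains, and so on up to $H_L$. Let $K$ be their union. Every letter of $A\setminus K$ divides every $[H_j]$. Hence the element $[\Delta]$ given by (a) for $A\setminus K$ divides $[K]$. □

**Theorem 1: [trees of adders]**
*Every deterministic CI function with $n$ binary parents and domain size less than $2^k$ is computed by a decision tree with at most $(n+1)^{2kL}$ leaves, at each of which its value depends only on a sum $\sum_i\psi_i(c_i)$ of vectors in $\{-1,0,1\}^r$. Consequently every CI function $g$ of that domain size, deterministic or not, satisfies*
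$$\|g\|\le(n+1)^{2kL}(2n+1)^r=2^{O(k^3\log^3n)}.$$

**Proof:** The tree works in rounds. It maintains the product $s$ of the letters read so far, and a set $A$ containing both letters of every unread parent. It stops when $s$ is $A$-additive, which gives a leaf of the required form.

Define $X(s,A)=\{s[\alpha]:\alpha\text{ a multiset over }A\}$, and let $Y(s,A)$ be the set of its elements that are not $A$-additive. Write $X$ and $Y$ for these sets at the start of a round. As long as the tree has not stopped, $s\in Y$.

If $u$ and $v$ are products of letters of $A$, then
$$|Y\setminus uvX|\le|Y\setminus uX|+|Y\setminus vX|.\tag{1}$$
To see this, take $y\in(Y\cap uX)\setminus uvX$ and write $y=uy'$ with $y'\in X$. Then $y'$ is not additive, since $y$ is not, and $y'\notin vX$. The map $y\mapsto y'$ is injective, which proves (1).

Call $a\in A$ *heavy* if $|Y\setminus[a]X|\ge|Y|/(2L)$. In a round, read one at a time the unread parents that have a heavy letter, and end the round as soon as the letter actually read is heavy. Let $s'\in X$ be the new product. There are two cases.

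1. A heavy letter $a$ was read. Then $X(s',A)\subseteq[a]X$, so $|Y(s',A)|\le(1-\frac1{2L})|Y|$.
2. No heavy letter was read. Then both letters of every unread parent belong to the set $A'$ of letters of $A$ that are not heavy, and we replace $A$ by $A'$. Take $\Delta$ from Lemma 2(a) for $A'$. All elements of $[\Delta]X$ are $A'$-additive, so $Y(s',A')\subseteq Y\setminus[\Delta]X$. By (1), this set has at most $|Y|/2$ elements.

Since $2^k(1-\frac1{2L})^{2kL}<1$, there are at most $2kL$ rounds. Each round has at most $n+1$ outcomes, which bounds the number of leaves.

The indicator of a leaf is a product function. At the leaf, the vector sum is determined by its residue in $\mathbb Z_{2n+1}^r$. Fourier expansion on this group writes the leaf's value as a combination of $(2n+1)^r$ product functions with coefficients of modulus at most 1. This bounds $\|g\|$ in the deterministic case.

Finally, every CI function is an average of deterministic ones: draw $u_i$ in advance for both values of each $c_i$. □

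## 4 Exact transformations

**Theorem 2: [exact separation]**
*For every sufficiently large prime $p$, there is a deterministic family with $n=p^4$ binary parents such that:*

*(a) it has an exact deterministic transformation of size at most $3n^2$ along every tree, without a seed;*

*(b) every CI model that represents it exactly has domain size $2^{\Omega(n^{1/12}/\log n)}$.*

**Proof:** Index the parents by the points of the affine plane over $\mathbb F_{p^2}$. A *line* will mean one of its $p^4$ nonvertical lines. Each point lies on $p^2$ lines, and two points lie on at most one.

Identify each line with $\mathbb F_p^2$. A *parabola* is the graph in $\mathbb F_p^2$ of one of the $p^3$ polynomials of degree at most 2. Each point lies on $p^2$ parabolas, and three points lie on at most one. For each parabola $b$ fix a subset $R_b\subseteq b$, the same for all lines, to be chosen below.

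Set $e=1$ exactly when there are a line $\ell$ and a parabola $b\subset\ell$ such that

1. $c$ is 0 outside $\ell$ and 1 on $\ell\setminus b$;
2. $c$ has at least three zeros on $b$;
3. $c$ has an odd number of ones on $R_b$.

The first two conditions determine $\ell$ and $b$ uniquely.

(a) Fix a set $Z$ of parents. Each assignment to $Z$ leaves a function of the other parents, and we count these functions. At most $n+1$ assignments have fewer than two ones. Any other assignment leaves the zero function or determines $\ell$. For each $\ell$, at most $p^4$ such assignments have fewer than three zeros on $\ell\cap Z$. Each remaining assignment leaves the zero function, or a function determined by $\ell$, $b$ and one parity bit. The total is at most $n+2+n(p^4+2p^3)\le3n^2$.

Let $y_t$ be the function left by the assignment to the leaves below $t$. It is determined by the values at the two children, because the assignment below either child can be exchanged for any other that leaves the same function. The value at the root determines $e$.

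(b) We first choose the sets $R_b$. Put $r_0=\lfloor p^{1/3}\rfloor$. A *scheme* consists of two maps $\psi_0,\psi_1:\mathbb F_p^2\to\{-1,0,1\}^{r_0}$ and a set $K_1\subseteq\mathbb F_p^2$ of at most $p/2$ points. There are $2^{O(p^{7/3})}$ schemes.

Fix a scheme. At least $p^3/2$ parabolas avoid $K_1$. On each such parabola $b$, the statistic
$$\sigma(c)=\Big(\sum_{i\in b,\ c_i=0}\psi_0(i),\ \sum_{i\in b,\ c_i=1}\psi_1(i)\Big)$$
takes at most $(2p+1)^{2r_0}<2^{p-3}$ values. So we can fix two distinct assignments to $b$, each with at least three zeros, that have the same statistic. If the $R_b$ are chosen independently and uniformly, all these pairs agree in parity with probability at most $2^{-p^3/2}$. By a union bound we can choose the $R_b$ so that, for every scheme, some pair disagrees.

Now take an exact CI model. For each parent and value, choose one element in the support of $P(u_i|c_i)$. The CPT has only the entries 0 and 1, and $0\le\gamma\le1$, so the resulting deterministic CI function still computes $e$.

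Suppose that $Lr\le p/2$, so that $r\le r_0$. Apply Lemma 2(b) to the letters $c_i=0$, obtaining $K_0$ and $\psi_0$. Some line $\ell$ avoids $K_0$. Apply Lemma 2(b) to the letters $c_i=1$ with $i\in\ell$, obtaining $K_1$ and $\psi_1$. Restricted to $\ell$ and padded with zeros, these data form a scheme.

If $b$ avoids $K_1$, every input satisfying condition 1 for $(\ell,b)$ contains all the letters of $K_0$ and $K_1$. Its product therefore depends only on $\sigma(c)$. This contradicts the choice of the $R_b$. Hence $r^2(r+1)>p/2$, which gives $k=\Omega(n^{1/12}/\log n)$. □

This family is a sum of $p^7$ CI functions of constant domain size, one for each pair $(\ell,b)$. It is out of reach of a single small operator, but is easily assembled from many. The next family is not.

## 5 Approximate transformations

**Theorem 3: [separation from CI expansions]**
*For every sufficiently large $n$, there is a family with $n$ binary parents and CPT entries in $\{\frac14,\frac12,\frac34\}$ such that:*

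*(a) for every tree and every $0<\epsilon\le1$, it has a seeded transformation along that tree with error $\epsilon$ and size at most $16n^9/\epsilon$;*

*(b) every CI expansion $F$ satisfying $|F(c)-P(e=1|c)|\le\frac18$ for all $c$ has weight at least $2^{n^{1/3}/10}$ or domain size $2^{\Omega(n^{1/9}/\log n)}$.*

*The family is specified by an $n\times\lfloor n^{2/3}\rfloor$ binary matrix, from which the transformations in (a) can be built in time polynomial in $n$ and $1/\epsilon$.*

The idea is to let the parents carry a redundant encoding of a message. Every large batch of parents determines almost all of the message, so any tree can read the message many times, once per batch. Adders will be unable to do this.

Put $m=\lfloor n^{2/3}\rfloor$ and $q=\lfloor n^{1/3}/5\rfloor$. For $z\in\mathbb F_2^m$ let
$$B(z)=z_1z_2+z_3z_4+\dots+z_{2q-1}z_{2q}.$$
For an $n\times m$ binary matrix $G$, define
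$$\mathcal L(f)=\mathbb E_z\big[(-1)^{B(z)}f(Gz)\big],$$
where $z$ is uniform.

**Lemma 3: [the code]**
*With probability $1-o(1)$, a uniformly random $G$ has the following properties.*

*(i) It has rank $m$, and any $2m$ of its rows span a subspace of codimension at most $3\log n$.*

*(ii) Every product function $\chi$ satisfies $|\mathcal L(\chi)|\le6\cdot2^{-q}$.*

The Appendix proves this lemma. Fix such a matrix $G$ and define the family by
$$P(e=1|c)=\begin{cases}\frac12+\frac14(-1)^{B(z)}&\text{if }c=Gz,\\[2pt]\frac12&\text{if }c\text{ is not of this form.}\end{cases}$$
We call the vectors $Gz$ *codewords*.

**Proof of Theorem 3(a):** Process the tree from the leaves upward. Each leaf is initially pending, and each node collects the pending leaves of its children. When a node has collected at least $2m$ of them, it *closes* them as a batch. Every batch has fewer than $4m$ leaves, and fewer than $2m$ leaves are left over. So there are at least $q$ batches, and we use $q$ of them, $Z_1,\dots,Z_q$.

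Let $V_j$ be the span of the rows indexed by $Z_j$. By Lemma 3(i), the spaces $V_j^\perp$ contain at most $qn^3$ nonzero vectors in total. A random vector is nonorthogonal to half of any set of nonzero vectors in expectation. So we can greedily choose $w_1,\dots,w_h$, with $h\le4\log n$, such that none of these nonzero vectors is orthogonal to all the $w_l$. The method of conditional expectations does this in polynomial time. Then $V_j+\mathrm{span}(w_1,\dots,w_h)=\mathbb F_2^m$ for every $j$.

Since $G$ has rank $m$, there is a linear map $\omega:\mathbb F_2^n\to\mathbb F_2^h$ with $\omega(Gz)=(\langle w_l,z\rangle)_l$. By the choice of the $w_l$, there are vectors $a_j,a'_j\in\mathbb F_2^h$ and parities $\xi_j,\xi'_j$ of subsets of $Z_j$ such that, whenever $c=Gz$,
$$z_{2j-1}=\xi_j(c)+\langle a_j,\omega(c)\rangle,\qquad z_{2j}=\xi'_j(c)+\langle a'_j,\omega(c)\rangle.$$
Put $\omega'(c)=\sum_j(\xi_j(c)a'_j+\xi'_j(c)a_j)$, which is also linear in $c$. On codewords, $B(z)$ equals
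$$\tilde B(c)=\sum_j\xi_j\xi'_j+\langle\omega',\omega\rangle+\sum_j\langle a_j,\omega\rangle\langle a'_j,\omega\rangle.\tag{2}$$

We test membership in the code by a fingerprint. Let the seed $\rho$ be uniform in a field of characteristic 2 whose size is between $n/\epsilon$ and $2n/\epsilon$. Regard the syndrome of $c$ as the coefficient vector of a polynomial $f_c$ of degree less than $n$. The value $f_c(\rho)$ is additive in $c$. It is zero on codewords, and on any other input it is zero with probability at most $\epsilon$.

The hidden variable at a node $t$ stores

1. the contributions of the leaves below $t$ to $\omega$, $\omega'$ and $f_c(\rho)$;
2. the contributions of its pending leaves to $\xi_j$ and $\xi'_j$, where $Z_j$ is the batch they will all join (zeros if they join none of $Z_1,\dots,Z_q$);
3. the sum of $\xi_j\xi'_j$ over the batches closed at or below $t$.

These values are determined by the values at the children of $t$, or by $c_i$ and $\rho$ at a leaf. They have at most $4^h\cdot(2n/\epsilon)\cdot8\le16n^9/\epsilon$ combinations.

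At the root, give $e=1$ probability $\frac12$ if $f_c(\rho)\ne0$. Otherwise give it probability $\frac12+\frac14(-1)^{\tilde B(c)}$, computed by (2). This is exact on codewords. Elsewhere, averaging over $\rho$ gives a value within $\epsilon/4$ of $\frac12$. □

**Proof of Theorem 3(b):** Since $\mathbb E_z(-1)^{B(z)}=2^{-q}$, we have $\mathcal L(P(e=1|\cdot))\ge\frac14$. Hence $\mathcal L(F)\ge\frac18$, and Lemma 3(ii) gives $\|F\|\ge2^q/48$. If $F$ has weight $\Lambda$ and domain size less than $2^k$, Theorem 1 gives
$$\Lambda\cdot2^{O(k^3\log^3n)}\ge2^q/48.$$
If $\Lambda<2^{n^{1/3}/10}$, it follows that $k^3\log^3n=\Omega(n^{1/3})$. □

By Proposition 1, the probability of evidence has a fully polynomial approximation scheme in networks of bounded unmoralized width whose families are of this kind or are explicitly given CI models. By Example 1, the new family cannot be replaced, even with additive error $1/8$, by any of the following:

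1. a mixture of CI models with quasi-polynomial domains;
2. a decision tree of quasi-polynomial size with such models at its leaves;
3. a cascade of polylogarithmically many such models, each with a quasi-polynomial number of outputs;
4. a Quickscore-like formula of quasi-polynomial weight.

## 6 Connection with earlier work

Heckerman and Breese [11] distinguish families that decompose in one ordering from families that decompose in all orderings. Theorem 2 shows that the latter property does not yield a small operator in the sense of [16, 18].

The closest results are in streaming computation, where a linear sketch is a CI model over an abelian group. Feldman et al. [5] turn deterministic streaming algorithms for total symmetric functions into computations along arbitrary trees. Li, Nguyen and Woodruff [13] turn algorithms for unrestricted turnstile streams into linear sketches.

Kallaugher and Price [12] show that the latter simulation fails on restricted streams, using approximate triangle counting. Their lower bound concerns a single sketch, and a triangle count has a CI expansion of polynomial weight. Theorem 2 is for a total function with deterministic transformations, and Theorem 3 also covers adaptive and signed combinations. On the other hand, our transformations depend on the tree, as is natural in inference, while their algorithm does not know the order in advance.

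Ramya and Tengse [15] study the algebraic analogue, which compares branching programs that are small in every order with commutative ones. That question is exact and allows unbounded signed coefficients, and our results do not decide it.

Several ingredients are borrowed. The counting step in Lemma 1 is the sampling lemma of [7]. The use of Steinitz reordering in Lemma 2 follows its use in integer programming [4]. Fingerprinting goes back to Freivalds [6]. Lemma 3 is related to the leakage resilience of linear secret sharing [1]. Its division into low and high variance, with bounded independence handling the former, follows work on fooling product functions [8].

## 7 Conclusion

Causal independence is sufficient for decomposing a family along every tree, but it is not necessary. For exact transformations, a single operator may need a domain of size $2^{n^{\Omega(1)}}$. For approximate seeded transformations, every CI expansion may need domain size or weight of that order.

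The lower bounds concern replacing a CPT on all of its entries. They do not exclude approximations tailored to the parameters of one surrounding network. Both families also use random choices. Finding explicit families, and replacing the weight in Theorem 3(b) by the number of terms, remain open.

## Appendix

### Proofs

**Lemma 3:** *With probability $1-o(1)$, a uniformly random $n\times m$ binary matrix $G$ has the following properties. (i) It has rank $m$, and any $2m$ of its rows span a subspace of codimension at most $3\log n$. (ii) Every product function $\chi$ satisfies $|\mathcal L(\chi)|\le6\cdot2^{-q}$.*

**Proof:** Let $g_1,\dots,g_n$ be the rows, and assume throughout that $n$ is large.

*Part (i).* The rank is less than $m$ with probability at most $2^{m-n}$. Put $\kappa=\lfloor3\log n\rfloor+1$. There are at most $n^{2m}$ sets of $2m$ rows and at most $2^{m\kappa}$ subspaces of codimension $\kappa$. A given set lies in a given subspace with probability $2^{-2m\kappa}$. The union bound is at most $n^{-m}$.

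*An independence property.* Let $U\subseteq\mathbb F_2^m$ be the span of the first $2q$ unit vectors. The Fourier coefficients of $(-1)^B$ are $\pm2^{-q}$ on $U$ and zero elsewhere. Put $D=2\lfloor m/(8\log n)\rfloor$. Except with probability at most $n^{2D}2^{2q-m}\le2^{2q-m/2}$,
$$\text{no nonempty set of at most }2D\text{ rows has its sum in }U.\tag{3}$$

*Reduction to finitely many functions.* The unit disc lies in the convex hull of the $n$-th roots of unity, scaled by $1/\cos(\pi/n)$. The value $\mathcal L(\prod_i\chi_i)$ is linear in each pair $(\chi_i(0),\chi_i(1))$, and $\cos(\pi/n)^{-n}\le2$. So it suffices to prove the bound $3\cdot2^{-q}$ for the at most $n^{2n}$ product functions whose factors take such roots as values.

Write $\mathrm i=\sqrt{-1}$. Up to a constant of modulus 1, each of these factors has the form $(\pm1)^{c_i}\exp(\mathrm i\theta_i(-1)^{c_i})$ with $|\theta_i|\le\pi/4$. On codewords the sign factors multiply to a character of $z$. It therefore suffices to bound
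$$I(\theta,v)=\mathbb E_z\big[(-1)^{B(z)+\langle v,z\rangle}\exp(\mathrm iY(z))\big],\qquad Y(z)=\sum_i\theta_i(-1)^{\langle g_i,z\rangle},$$
for all $v\in\mathbb F_2^m$ and all $\theta$ in a set of at most $n^{2n}$ vectors that does not depend on $G$. Put $u=\sum_i\theta_i^2$.

*Case 1: $u\le D/30$.* Assume (3). Then the signs $(-1)^{\langle g_i,z\rangle}$ are $D$-wise independent and uniform, so $\mathbb E_zY^D\le(Du)^{D/2}$. Let $T$ be the Taylor polynomial of $\exp(\mathrm iy)$ of degree $D-1$. Then
$$\mathbb E_z|\exp(\mathrm iY)-T(Y)|\le\frac{(Du)^{D/2}}{D!}\le\Big(\frac{\exp(2)\,u}{D}\Big)^{D/2}\le2^{-D}.$$

The Fourier support of $T(Y(z))$ consists of sums of fewer than $D$ rows. By (3), at most one of these sums lies in $v+U$. Its coefficient has modulus at most $\mathbb E_z|T(Y)|\le1+2^{-D}$. Since $D\ge q$,
$$|I(\theta,v)|\le2^{-q}(1+2^{-D})+2^{-D}\le3\cdot2^{-q}.$$

*Case 2: $u>D/30$.* Fix $\theta$ and $v$, and let $G$ be uniform, without conditioning on (3). Put $t=2\lfloor m/4\rfloor$. Expanding the even power $|I|^t$ and using the independence of the rows gives
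$$\mathbb E_G|I|^t\le\mathbb E_{z^1,\dots,z^t}\prod_{i=1}^n\Big|\mathbb E_g\prod_{l=1}^t\big(\cos\theta_i\pm\mathrm i\sin\theta_i\,(-1)^{\langle g,z^l\rangle}\big)\Big|,\tag{4}$$
where half of the factors take each sign. The product over $i$ is at most 1.

Let $\mathcal R=\{S\subseteq\{1,\dots,t\}:\sum_{l\in S}z^l=0\}$. This is a binary linear code, of dimension $j$ say. It projects bijectively onto some $j$ coordinates, and $|\tan\theta_i|\le1$. Hence the $i$-th factor in (4) is at most
$$\cos^t\theta_i\sum_{S\in\mathcal R}|\tan\theta_i|^{|S|}\le\cos^t\theta_i\,(1+|\tan\theta_i|)^j\le\exp\big(-t\theta_i^2/2+2j|\theta_i|\big).$$
By the Cauchy–Schwarz inequality, the product over $i$ is at most $\exp(-tu/2+2j\sqrt{nu})$.

Put $J=(t/8)\sqrt{D/(30n)}$. If $j\le J$, the product is at most $\exp(-tu/4)\le\exp(-tD/120)$. If $j>J$, more than $J$ of the vectors $z^l$ lie in the span of their predecessors. Each does so with conditional probability at most $2^{t-m}\le2^{-m/2}$, so this event has probability at most $2^{t-Jm/2}$.

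Now $D=\Theta(n^{2/3}/\log n)$ and $Jm/t=\Theta(\sqrt{n/\log n})$. Therefore
$$\mathbb E_G|I|^t\le\exp(-tD/120)+2^{t-Jm/2}\le2^{-tn^{0.45}}.$$
Since $t=\Theta(n^{2/3})$, Markov's inequality gives
$$\Pr_G\big[\,|I(\theta,v)|>2^{-q}\,\big]\le2^{-t(n^{0.45}-q)}\le2^{-n^{1.1}}.$$
There are at most $n^{2n}2^m$ pairs $(\theta,v)$, so with probability $1-o(1)$ the bound holds for all pairs in Case 2. Together with Case 1, this proves (ii). □
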